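\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem,algorithm,algorithmic}
\newtheorem{pn}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{\Large\textbf{Limits of Multivariate Normal Scores\\ in Generalized Liquid Association Analysis}}
\author{Claude}
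\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liquid association measures how the association of two data modalities changes with a conditioning variable. A scalar conditioning variable is first replaced by its normal score, at no cost in the rate of estimation. Li, Zeng and Zhang remarked that a simple multivariate version of this step may not exist. In this article, we prove a lower bound over all versions of the step that leave a standard normal vector unchanged. Suppose the two modalities are bounded, and the conditioning vector has fixed dimension $d\ge2$ and a density that is a $\beta$-H\"older perturbation of the standard normal density inside a cube. With no smoothness imposed on the conditional association, neither the resulting liquid association nor its leading directions can be estimated uniformly faster than $n^{-1/2}\vee n^{-2(1+\beta)/(d+2\beta)}$. For $\beta>1/2$ and small perturbations, we attain this rate for the liquid association with optimal transport scores. In that case root-$n$ estimation is possible exactly when $d\le2\beta+4$. For $\beta<1/2$, we give a further lower bound for optimal transport scores, whose exponent has infinitely many phase transitions when $d\ge3$. An upper bound approaches this exponent as the perturbation radius shrinks.
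\end{abstract}

\section{Introduction}

\subsection{Motivation and problem formulation}

A multimodal study often asks how the association between two groups of measurements varies with a third group. For scalar variables, \citet{li2002} summarized this variation by the liquid association, which is the expected derivative of $\E(XY\mid Z)$. If $Z$ is standard normal, Stein's lemma turns it into the moment $\E(XYZ)$. Normality is arranged by replacing $Z$ with its normal score.

\citet{lzz} extended the notion to vectors $\bX\in\R^{p_1}$, $\bY\in\R^{p_2}$ and $\bZ\in\R^{p_3}$, for which the expected derivative is a three-way tensor $\bPhi$. In their Section 2.1 they doubted that a multivariate $\bZ$ can be made normal in a simple way. They worked instead with the raw moment $\bDelta=\E(\bX\circ\bY\circ\bZ)$. Their Theorem 2 estimates $\bDelta$ and its singular subspaces at the rate $\sqrt{s\log p/n}$, where $p=p_1p_2p_3$ and $s=s_1s_2s_3$ is the product of the sparsity levels. When $\bZ$ is not normal, the entries of $\bDelta$ are no longer liquid associations.

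We ask whether that theorem can be extended to a true liquid association by a well-chosen multivariate normal score. Many maps send a given law to the normal law, and each one defines a different target. A negative answer must therefore cover all estimators and also all ways of choosing the map.

\subsection{Related work}

Multivariate scores can be built from triangular maps \citep{rosenblatt}, iterated rotations \citep{chen}, or optimal transport \citep{cghh,hallin,ghosal}. Coordinatewise normal scores have also been studied in high dimensions \citep{mai,zhao}, but they give a jointly normal vector only under a Gaussian copula.

The closest minimax results concern the map itself. For $\beta$-smooth densities in dimension $d\ge3$, the benchmark rate for the optimal transport map, and for the law in Wasserstein distance, is $n^{-(1+\beta)/(d+2\beta)}$ \citep{hutter,nwb,manole24}. \citet{bala} showed that the lower bound persists when any valid transport map is accepted. These results give no lower bound for a single moment of the scores, which is an easier target. Indeed, our nonparametric rate is the square of the benchmark. The inequality $d<2\beta+4$ also occurs in \citet{manole24}, as a sufficient condition for a central limit theorem for the transport cost. We know of no earlier minimax rate for the cross-moment of a response and a multivariate score.

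Several of our tools are borrowed. Mixtures of local perturbations are the standard route to lower bounds for functionals \citep{birge,robins09}. Higher-order estimators with truncated products of resolution levels appear in \citet{kp} and \citet{robins08}. The linearized Monge--Amp\`ere equation was used for inference by \citet{manole23}.

\subsection{Proposal and contributions}

We fix $d=p_3\ge2$, take bounded $\bX$ and $\bY$, and let the density of $\bZ$ be a $\beta$-H\"older perturbation of the standard normal density inside a cube. As in Theorem 2 of \citet{lzz}, we impose no smoothness on $\E(\bX\bY^\top\mid\bZ)$.

First, we prove the lower bound $n^{-1/2}\vee n^{-2(1+\beta)/(d+2\beta)}$ for every choice of scores that leaves the standard normal law unchanged. It holds for the leading directions under a strong signal, and when any $d-1$ coordinates of $\bZ$ are independent standard normal variables. The scores may depend on the law in an arbitrary way, so the usual mixture likelihood does not factor over cells. We replace the factorization by an information bound. Second, for $\beta>1/2$ and small perturbations, we show that optimal transport scores attain this rate for the tensor. Third, for $\beta<1/2$, we show that higher-order terms of the Monge--Amp\`ere equation limit these particular scores, and we match the resulting exponent up to a loss that vanishes with the perturbation radius.

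Section \ref{sec:model} defines the population quantities, Section \ref{sec:est} gives the estimator, and Section \ref{sec:theory} states the results. Section \ref{sec:disc} discusses their scope. The Appendix contains the proofs.

\section{Liquid Association with Normal Scores}\label{sec:model}

Let $\gamma$ be the standard normal law on $\R^d$ and $\varphi$ its density. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\gamma)$. A function is \emph{centered} if its $\gamma$-integral is zero. The norm $\|f\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older seminorms, of exponent $\beta+1-\lceil\beta\rceil$, of the highest of these.

\subsection{Normal score rules}

\begin{definition}
A normal score rule $T$ assigns to each absolutely continuous law $P$ on $\R^d$ a Borel map $T_P:\R^d\to\R^d$ that pushes $P$ forward to $\gamma$. If $\bZ\sim P$, the generalized liquid association under $T$ is
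\[
\bPhi(T)=\E\{\bX\circ\bY\circ T_P(\bZ)\}\in\R^{p_1\times p_2\times d}.
\]
\end{definition}

\noindent
By Stein's lemma, this is the tensor of \citet[Definition 1]{lzz} for the conditioning vector $T_P(\bZ)$, with the derivative taken in the distributional sense if necessary. We require no continuity of $T_P(z)$ in $z$ or in $P$. Each fiber of the tensor has the form
\[
\theta(T)=\E\{W\,T_P(\bZ)\}\in\R^d,\qquad W=X_iY_j .
\]

When $d=1$ and $|W|\le1$, the classical score gives a root-$n$ estimable target. To see this, sort the sample by $Z$ and give the $i$th observation the average of the normal quantile function over $((i-1)/n,i/n]$. The resulting sample moment differs from $n^{-1}\sum_iW_iT_P(Z_i)$ by at most the $L^1$ distance between the empirical and true distribution functions of a normal sample. That distance has mean $O(n^{-1/2})$.

\subsection{Optimal transport scores}

For each absolutely continuous $P$, there is a $P$-almost surely unique gradient of a convex function that pushes $P$ to $\gamma$ \citep{mccann}. This defines the rule $T^{\OT}$. We write $T_\xi$ for its map at $P=(1+\xi)\gamma$.

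Let $S_tf(z)=\int f\{e^{-t}z+(1-e^{-2t})^{1/2}x\}\,d\gamma(x)$ be the Ornstein--Uhlenbeck semigroup. For a function $f$ and a vector field $V$, put
\[
\cR f=-\int_0^\infty\nabla S_tf\,dt,\qquad
\mathcal N(V)=\sum_{r\ge2}\frac{(-1)^{r+1}}{r}\operatorname{tr}\{(DV)^r\}-\frac{|V|^2}{2}.
\]
The Monge--Amp\`ere equation for $T_\xi=\id+V$ leads to
\begin{equation}\label{eq:fixed}
V=\cR\{\log(1+\xi)-\mathcal N(V)\}.
\end{equation}
Substituting $V=\sum_{j\ge1}V_j[\xi,\ldots,\xi]$ and equating terms of the same degree defines symmetric $j$-linear maps $V_j$ recursively, starting from $V_1=\cR$.

\begin{pn}\label{pn:exp}
Fix $\alpha\in(0,1)$. There is $K=K(d,\alpha)\ge1$ such that, for centered $\xi,\xi'$ with $C^\alpha$ norms at most $1/(2K)$,
\[
T_\xi=\id+\sum_{j\ge1}V_j[\xi,\ldots,\xi],\qquad \|T_\xi-T_{\xi'}\|\le2\|\cR(\xi-\xi')\|.
\]
Moreover, $\|V_j[\zeta_1,\ldots,\zeta_j]\|\le K^j\|\cR\zeta_1\|\prod_{i\ge2}\|\zeta_i\|_{C^\alpha}$ for centered $\zeta_1,\ldots,\zeta_j$.
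\end{pn}

\noindent
The operator $\cR$ gains one derivative. By symmetry, the last bound lets us spend this gain on the argument with the highest frequency.

\section{Higher-Order Estimation}\label{sec:est}

Suppose $\bZ\sim(1+\xi)\gamma$, with $\xi$ supported in $Q=[-1,1]^d$. We split $\xi$ into resolution levels, and estimate a selection of the terms in Proposition \ref{pn:exp} without bias.

Let $H$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Put $H_t=t^{-d}H(\cdot/t)$, and
\[
h=n^{-1/(d+2\beta)},\quad h_l=2^{-l}h,\quad H^{(0)}=H_h,\quad H^{(l)}=H_{h_l}-H_{2h_l}\quad(l\ge1).
\]
Let $\gamma_Q$ be $\gamma$ conditioned on $Q$. From a group $G$ of observations, form
\[
\widehat\pi=\frac1{|G|}\sum_{i\in G}1_Q(\bZ_i)(\delta_{\bZ_i}-\gamma_Q).
\]
This signed measure has total mass zero, and its mean has Lebesgue density $\pi=\xi\varphi$. Therefore the functions
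\[
\xi_l=(H^{(l)}*\pi)/\varphi,\qquad \widehat\xi_l=(H^{(l)}*\widehat\pi)/\varphi
\]
are centered, and $\E\widehat\xi_l=\xi_l$. Algorithm \ref{algo} combines them.

\begin{algorithm}[t]
\caption{Liquid association with optimal transport scores.}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input}: The data $(W_i,\bZ_i)$, $i\le n$, the smoothness $\beta$, and $0<\alpha<\min(\beta,1)$.
\STATE \textbf{Step 1}: Set $\Lambda=\log_2(1/h)$, $J=\lceil\log_2n\rceil$ and $m_0=\lceil(d/2+\beta)/(\beta-\alpha)\rceil$. Let $\mathcal L_j$ be the set of $j$-tuples of nonnegative integers with sum at most $\Lambda$ and at most $m_0$ nonzero entries.
\STATE \textbf{Step 2}: For each $j\le J$, take $j$ disjoint groups of size $\lfloor n/(2j)\rfloor$ from the first $\lfloor n/2\rfloor$ observations. Compute $\widehat\xi_l^{\,j,i}$ from the $i$th group, and set
\[
\widehat T=\id+\sum_{j=1}^J\ \sum_{(l_1,\ldots,l_j)\in\mathcal L_j}V_j\big[\widehat\xi^{\,j,1}_{l_1},\ldots,\widehat\xi^{\,j,j}_{l_j}\big].
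\]
\STATE \textbf{Output}: The average $\widehat\theta$ of $W_i\widehat T(\bZ_i)$ over the remaining observations.
\end{algorithmic}
\end{algorithm}

The finest bandwidth is about $h^2$, so $\widehat T$ is heavily undersmoothed. Its noise is reduced by the final average. The algorithm serves to establish the statistical rate, and we make no claim about its running time.

\section{Theoretical Properties}\label{sec:theory}

We observe $n$ i.i.d.\ copies of $(\bX,\bY,\bZ)$. We fix $d\ge2$, $\beta>0$ and $\delta\in(0,1/2]$. Unless stated otherwise, the constants $c,C>0$ depend only on these three numbers, and each statement holds for $n$ larger than such a constant. We use three assumptions.

\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} (Bounded products). $|X_iY_j|\le1$ for all $i,j$.
\item\label{B2} (Near normality). $\bZ\sim(1+\xi)\gamma$, where $\xi$ is centered, is supported in $[-1,1]^d$, and satisfies $\|\xi\|_{C^\beta}\le\delta$.
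\item\label{B3} (Normal vectors are unchanged). $T_\gamma=\id$.
\end{enumerate}

\noindent
Assumptions \ref{B1} and \ref{B2} imply Assumption (A1) of \citet{lzz}. Optimal transport and triangular scores both satisfy \ref{B3}. Its role is to exclude artificial scores, such as those read from remote decimal digits of $\bZ$. Define
\[
e_m(\beta)=(m+1)\Big(\beta+\frac1m\Big),\quad
\kappa=\min\Big\{\frac12,\frac{2(1+\beta)}{d+2\beta}\Big\},\quad
\kappa_{\OT}=\min\Big\{\frac12,\ \min_{m\ge1}\frac{e_m(\beta)}{d+2\beta}\Big\},
\]
where $m$ is an integer. Let $R_n(T)=\inf_{\widehat\theta}\sup\E|\widehat\theta-\theta(T)|$, where the supremum is over the laws with $p_1=p_2=1$ that satisfy \ref{B1} and \ref{B2}.

We begin with the lower bound. When $(p_1,p_2)=(2,1)$, we view $\bPhi(T)$ as a $2\times d$ matrix. Let $\bP_1$ and $\bP_3$ be the projections onto its leading left and right singular vectors. These are the leading directions of $\bX$ and of the scores.

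\begin{thm}[Lower bound over all rules]\label{thm:lower}
Let $T$ be a normal score rule, which may depend on $n$.
\begin{enumerate}[label=(\alph*)]
\item If $T$ satisfies \ref{B3}, then $R_n(T)\ge cn^{-\kappa}$.
\item Suppose $T$ satisfies \ref{B3}, $(p_1,p_2)=(2,1)$, and $k\in\{1,3\}$. For every estimator $\widehat\bP_k$, there is a law satisfying \ref{B1} and \ref{B2} under which
\[
\Pr\big(\|\widehat\bP_k-\bP_k\|_F\ge cn^{-\kappa}\big)\ge1/4.
\]
Under this law the two singular values of $\bPhi(T)$ differ by at least $1/50$, and any $d-1$ coordinates of $\bZ$ are independent and standard normal.
\item Drop \ref{B3}, and replace \ref{B2} by $\bZ\sim(1+\xi)\gamma$ with $\|\xi\|_\infty\le\delta$. Then (a) and (b) hold with $\kappa$ replaced by $\min(1/2,2/d)$, except for the claim about the coordinates of $\bZ$.
\end{enumerate}
\end{thm}

\noindent
In part (b), coordinatewise normal scores would leave $\bZ$ unchanged. The difficulty comes entirely from its joint law. Next, we bound the error of Algorithm \ref{algo}.

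\begin{thm}[Upper bound]\label{thm:upper}
Suppose \ref{B1} and \ref{B2} hold, and let $W=X_iY_j$.
\begin{enumerate}[label=(\alph*)]
\item If $\beta>1/2$, there are $\alpha$ and $\delta_0>0$, depending only on $d$ and $\beta$, such that $\E|\widehat\theta-\theta(T^{\OT})|\le Cn^{-\kappa}$ whenever $\delta\le\delta_0$.
\item If $\beta\le1/2$ and $\eta>0$, the same holds with the bound $Cn^{-\kappa_{\OT}+\eta}$. Here $\alpha$, $\delta_0$ and the constants also depend on $\eta$.
\end{enumerate}
\end{thm}

\noindent
Hence, for $\beta>1/2$ and $\delta\le\delta_0$,
\[
\inf_{T:\ T_\gamma=\id}R_n(T)\ \asymp\ R_n(T^{\OT})\ \asymp\ n^{-1/2}\vee n^{-2(1+\beta)/(d+2\beta)} .
\]
For example, with ten conditioning variables and a Lipschitz density, the best rate is $n^{-1/3}$. The next result shows that the exponent $\kappa_{\OT}$ in part (b) cannot be raised.

\begin{thm}[Optimal transport scores at low smoothness]\label{thm:ot}
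If $0<\beta<1/2$, then $R_n(T^{\OT})\ge cn^{-\kappa_{\OT}}$.
\end{thm}

\noindent
Since $e_{m+1}(\beta)-e_m(\beta)=\beta-1/\{m(m+1)\}$, the minimizing order $m$ changes at $\beta=1/2,\,1/6,\,1/12,\ldots$. We have $\kappa_{\OT}<1/2$ exactly when $d=3$ and $\beta<1/16$, or $d=4$ and $\beta<1/4$, or $d\ge5$ and $\beta<d/2-2$. So, for every $d\ge3$, infinitely many of these transitions affect the exponent.

Finally, we return to high-dimensional $\bX$ and $\bY$. Suppose $\E(\bX\bY^\top\mid\bZ)$ vanishes outside some fixed $s_1\times s_2$ submatrix. Put $s=s_1s_2d$ and $p=p_1p_2d$.

\begin{cor}[Sparse tensors]\label{cor}
Consider the laws with this sparsity that satisfy \ref{B1} and \ref{B2}.
\begin{enumerate}[label=(\alph*)]
\item If $\beta>1/2$, $\delta\le\delta_0$ and $n\ge C\log p$, there is an estimator such that, with probability at least $1-1/p$,
$\|\widehat\bPhi-\bPhi(T^{\OT})\|_F\le C\sqrt s\,(\log p/n)^{\kappa}$.
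\item For every rule satisfying \ref{B3} and every estimator, there is a law under which $\|\widehat\bPhi-\bPhi(T)\|_F\ge c\sqrt s\,n^{-\kappa}$ with probability at least $1/4$. Under this law $\bPhi(T)$ has rank one and norm at least $\sqrt{s_1s_2}/50$.
\end{enumerate}
\end{cor}

\noindent
Thus, for $\beta>1/2$ and $\delta\le\delta_0$, the bound $\sqrt{s\log p/n}$ of \citet{lzz} extends to $\bPhi(T)$ for some rule satisfying \ref{B3} if and only if $p_3\le2\beta+4$.

\section{Discussion}\label{sec:disc}

Our results support the decision of \citet{lzz} to work with $\bDelta$. They do not conflict with the estimation of the full subspaces $\mathrm{span}(\bGamma_1)$ and $\mathrm{span}(\bGamma_2)$ in the model $\E(\bX\bY^\top\mid\bZ)=\bGamma_1\boldsymbol f(\bGamma_3^\top\bZ)\bGamma_2^\top$. They concern the values of the liquid association, and the leading direction within those subspaces.

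Three limitations remain. First, the lower bounds use conditional associations that may be rough and may depend on all $d$ coordinates. The assumptions of \citet{lzz} allow this, but a smooth or single-index $\boldsymbol f$ might permit faster rates. Second, the lower bounds extend to any larger class of laws, whereas we prove the upper bounds only for small, compactly supported perturbations and known $\beta$. Third, we have not determined the best rule when $\kappa_{\OT}<\kappa$. Another rule may outperform optimal transport in that range.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

We treat all parts together, taking $\beta=0$ for (c). Put $U=T_\gamma$, which is the identity in (a) and (b). Let $\nu$ be the product of the uniform law on $\{\pm1\}^2$ and $\gamma$. We consider laws of $(W_1,W_2,\bZ)$ with $\nu$-density
\begin{equation}\label{eq:family}
1+\xi(z)+w^\top q(z),\qquad |\xi|\le1/4,\quad |q_1|+|q_2|\le1/4 .
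\end{equation}
Let $Y$ be an independent uniform sign and $X_i=YW_i$. Then $\bX$ and $Y$ are standardized, and $\bZ$ has law $P=(1+\xi)\gamma$. The rows of $\bPhi(T)$ are $\int q_iT_P\,d\gamma$, $i=1,2$.

We first obtain the rate $n^{-1/2}$. Take $\xi=0$ and $q=(\sgn(U_1)/8,0)$. For $k=3$, add $cn^{-1/2}\sgn(U_2)$ to $q_1$. For $k=1$, add $cn^{-1/2}\sgn(U_1)$ to $q_2$. In each case $\bP_k$ moves by a constant times $n^{-1/2}$, and the Kullback--Leibler divergence between the two samples is $O(c^2)$. The two-point argument applies. It remains to prove the other rate.

\paragraph{Step 1: the scores are far from linear.}
In this proof, let $1/h=\lceil n^{2/(d+2\beta)}\rceil$ and $a=a_0h^\beta$, with $a_0$ a small constant. Divide $[0,1]^d$ into $N=h^{-d}$ cubes of side $h$, with centers $x_b$. Let $\psi(x)=\prod_i\psi_0(x_i)$, where $\psi_0\in C_c^\infty(-1/2,1/2)$ is nonzero and orthogonal to polynomials of degree at most $\lfloor\beta\rfloor$. For $\lambda\in\{\pm1\}^N$, define
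\[
F_\lambda(x)=\sum_b\lambda_b\psi\{(x-x_b)/h\},\qquad \xi_\lambda=a\,(F_\lambda/\varphi)\circ U,\qquad P_\lambda=(1+\xi_\lambda)\gamma .
\]
For small $a_0$, these laws lie in the required class and $|\xi_\lambda|\le1/4$. Under $P_\lambda$, the vector $U$ has Lebesgue density $\varphi+aF_\lambda$. Since $\int\psi_0=0$, any $d-1$ of its coordinates are independent and standard normal.

Write $T_\lambda=T_{P_\lambda}$. We claim that every $d\times d$ matrix $M$ satisfies
\begin{equation}\label{eq:far}
\rho:=\int|T_\lambda-MU|\,d\gamma\ge cah .
\end{equation}
We may assume $\rho\le1/10$. For a unit vector $v$, the variable $v^\top T_\lambda$ is standard normal under $P_\lambda$, so
\begin{equation}\label{eq:abs}
\tfrac45\sqrt{2/\pi}\le\int|v^\top T_\lambda|\,d\gamma\le\tfrac43\sqrt{2/\pi}.
\end{equation}
Also $\int|v^\top MU|\,d\gamma=\sqrt{2/\pi}\,|M^\top v|$. Hence the singular values of $M$ lie in $[1/2,2]$. Under $P_\lambda$, the vector $M^{-1}T_\lambda$ thus has a normal density $\varphi_M$ whose derivatives are bounded uniformly in $M$. By the vanishing moments of $\psi$,
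\[
\int\{F_\lambda(U)-F_\lambda(M^{-1}T_\lambda)\}\,dP_\lambda
=a\int\psi^2dx+\int F_\lambda(\varphi-\varphi_M)\,dx
=a\int\psi^2dx+O(h^{\lfloor\beta\rfloor+1}).
\]
The right side is at least $ca$ for large $n$. The left side is at most $C\rho/h$, because $F_\lambda$ is $(C/h)$-Lipschitz. This proves \eqref{eq:far}.

\paragraph{Step 2: a response that detects the change.}
Fix $\lambda$. For bounded scalar $f$, write $Lf=\int fU\,d\gamma$ and $L'f=\int fT_\lambda\,d\gamma$. By \eqref{eq:far}, some coordinate of $T_\lambda$ has $L^1(\gamma)$ distance at least $cah$ from the span of $U_1,\ldots,U_d$. The Hahn--Banach theorem and rescaling give a function $r$ with
\[
\|r\|_\infty\le1/8,\qquad Lr=0,\qquad |L'r|=\varepsilon:=c'ah,
\]
where $c'>0$ does not depend on $\lambda$ or $T$. Put $e=L'r$.

For every unit vector $v$, there is a function $f$ with
\begin{equation}\label{eq:strong}
\|f\|_\infty\le1/8,\qquad |Lf|\ge1/48,\qquad |v^\top L'f|\ge1/48 .
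\end{equation}
Indeed, put $f_1=\sgn(U_1)$ and $f_2=\sgn(v^\top T_\lambda)$. Then $(Lf_1)_1\ge1/2$, and $v^\top L'f_2\ge1/2$ by \eqref{eq:abs}. If $|v^\top L'f_1|\ge1/6$, take $f=f_1/8$. If $|(Lf_2)_1|\ge1/6$, take $f=f_2/8$. Otherwise take $f=(f_1+f_2)/16$.

For $k=3$, choose $v\perp e$ and consider $q=(f,0)$ and $q=(f+r,0)$. When $\xi=0$, both give the first row $Lf$. When $\xi=\xi_\lambda$, they give the first rows $L'f$ and $L'f+e$. These two vectors have norms in $[1/48,1]$ and span a parallelogram of area at least $\varepsilon/48$. So the sine of their angle is at least $\varepsilon/48$. For one of the two choices of $q$, the projections $\bP_3$ under $\xi=0$ and $\xi=\xi_\lambda$ are therefore at Frobenius distance at least $\varepsilon/100$.

For $k=1$, choose $v=e/\varepsilon$ and $q=(f,r)$. When $\xi=0$, the rows are $Lf$ and $0$, so the leading left singular vector is $(1,0)$. When $\xi=\xi_\lambda$, the rows are $L'f$ and $e$. Their Gram matrix has eigenvalues $1\ge\mu_1\ge\mu_2\ge0$. If its leading eigenvector is $(\cos t,\sin t)$, then
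\[
|\sin t|\ge(\mu_1-\mu_2)|\sin t\cos t|=|e^\top L'f|\ge\varepsilon/48 .
\]

In both cases we have found $q_\lambda$ such that the targets $\bP^0_\lambda$ under $(0,q_\lambda)$ and $\bP^1_\lambda$ under $(\xi_\lambda,q_\lambda)$ are at distance at least $\varepsilon/100$. Under both laws, the first singular value is at least $1/48$ and the second is at most $\varepsilon$. Their difference exceeds $1/50$ for large $n$.

\paragraph{Step 3: the two mixtures are close.}
The rank-one projections can be covered by $C\varepsilon^{-d}\le e^n$ balls of radius $\varepsilon/400$. Hence there is $\mathcal S\subset\{\pm1\}^N$ with $|\mathcal S|\ge2^Ne^{-n}$ such that all $\bP_\lambda^0$, $\lambda\in\mathcal S$, lie in one ball. The corresponding $\bP^1_\lambda$ are at distance at least $3\varepsilon/400$ from its center. Draw $\lambda$ uniformly from $\mathcal S$. Under hypothesis $\tau\in\{0,1\}$, draw $n$ observations from \eqref{eq:family} with $(\xi,q)=(\tau\xi_\lambda,q_\lambda)$. An estimator with error below $\varepsilon/400$ determines $\tau$.

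The density \eqref{eq:family} is the average of $1+2w^\top q_\lambda$ and $1+2\tau\xi_\lambda$. So the sample can be simulated from $n$ draws from the first density, followed by $n$ draws from the second. The first batch has the same law under both hypotheses. Given the past, a draw in the second batch has density $1$ if $\tau=0$. If $\tau=1$, it has density $1+2\xi_{\bar\lambda}$, where $\bar\lambda$ is the posterior mean of $\lambda$ and $\xi_\lambda$ is extended linearly in $\lambda$. Its conditional divergence is at most
\[
4\|\xi_{\bar\lambda}\|^2\le Ca^2h^d|\bar\lambda|^2 .
\]

Let $D$ be the divergence of the posterior from the uniform law on $\{\pm1\}^N$. Subadditivity of entropy and Pinsker's inequality give $|\bar\lambda|^2\le2D$. The past consists of at most $2n$ draws, independent given $\lambda$, each with $\nu$-density at most $3/2$. Thus, with $I$ denoting mutual information,
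\[
\E D=\log(2^N/|\mathcal S|)+I(\lambda;\text{past})\le n+2n\log(3/2)\le2n .
\]
This bound holds however $q_\lambda$ depends on $\lambda$. By the chain rule, the divergence between the two mixtures is at most $Cn^2a^2h^d\le Ca_0^2$. For small $a_0$, their total variation distance is at most $1/2$. Every estimator therefore has error at least $\varepsilon/400$, with probability at least $1/4$, under one of the laws used. Since $\varepsilon\asymp h^{1+\beta}$, this proves the bounds for the directions.

For $k=3$ we had $q_2=0$, so the problem reduces to the scalar $W=W_1$, with $|\theta(T)|\ge1/48$. The projections onto $\widehat\theta$ and $\theta(T)$ differ by at most $\sqrt2|\widehat\theta-\theta(T)|/|\theta(T)|$. The same probability bound follows for $\theta(T)$, and with it the bound for $R_n(T)$. \qed

\subsection{Proof of Proposition \ref{pn:exp}}

We prove the proposition together with a version for random arguments. All random functions below have almost surely bounded H\"older norms. Let $\tn{\zeta}_s$ be the $C^s$ norm of $z\mapsto\zeta(z)$, viewed as a map into the square-integrable random variables. Write $\tn\zeta=\tn\zeta_\alpha$. For a random vector field $F$, put
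\[
\|F\|_{\rm s}=(\E\|F\|^2)^{1/2},\qquad \|F\|_{\rm w}=\sup_{\|v\|\le1}(\E\langle v,F\rangle^2)^{1/2},
\]
where $v$ is deterministic.

\begin{lem}\label{lem}
The constant $K$ can be chosen so that, for independent centered $\zeta_1,\ldots,\zeta_j$ and for $*\in\{{\rm s},{\rm w}\}$,
\[
\|V_j[\zeta_1,\ldots,\zeta_j]\|_*\le K^j\|\cR\zeta_1\|_*\prod_{i\ge2}\tn{\zeta_i}.
\]
\end{lem}

\paragraph{Step 1: the linear operator.}
We recall the Schauder estimate for $S_t$ \citep[see][]{dapra}. Put $\sigma_t^2=1-e^{-2t}$. Gaussian integration by parts, after subtracting $f(e^{-t}z)$, gives
\[
\|D^rS_tf\|_\infty\le Ce^{-rt}\sigma_t^{\alpha-r}\|f\|_{C^\alpha},\qquad r=1,2,3 .
\]
Integrating in $t$ bounds $\cR f$ and $D\cR f$. For the increment of $D\cR f$ between $z$ and $z'$, use $r=2$ when $t\le|z-z'|^2$ and $r=3$ otherwise. We obtain $\|\cR f\|_{C^{1+\alpha}}\le C\|f\|_{C^\alpha}$. Applying this to $f=\E(B\zeta)$, for all random variables $B$ with $\E B^2\le1$, gives $\tn{\cR\zeta}_{1+\alpha}\le C\tn\zeta$.

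Write $\dv_\gamma V=\dv V-z^\top V$. Since $\dv_\gamma\nabla S_tf=\partial_tS_tf$, we have $\dv_\gamma\cR f=f-\int f\,d\gamma$. Let $\Pi$ be the orthogonal projection in $L^2(\gamma;\R^d)$ onto the closure of $\{\nabla u:u\in C_c^1\}$. The field $\cR f$ is a bounded gradient, so it lies in the range of $\Pi$. For centered $f$, it is characterized within this range by
\begin{equation}\label{eq:weak}
\langle\nabla u,\cR f\rangle=-\int uf\,d\gamma,\qquad u\in C_c^1 .
\end{equation}

\paragraph{Step 2: convergence.}
Independent scalar functions satisfy $\tn{\zeta\zeta'}\le\tn\zeta\,\tn{\zeta'}$. In the recursion defined by \eqref{eq:fixed}, the factors of each product depend on disjoint sets of arguments, and symmetrization is an average over permutations. By induction,
\[
\tn{V_j[\zeta_1,\ldots,\zeta_j]}_{1+\alpha}\le y_j\prod_i\tn{\zeta_i},
\]
where $y=\sum_{j\ge1}y_jx^j$ solves $y=C\sum_{r\ge1}x^r+\sum_{r\ge2}(Cy)^r$ for a large constant $C$. The analytic implicit function theorem gives $y_j\le K_0^j$ for some $K_0$.

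For small $\|\xi\|_{C^\alpha}$, the series $V$ thus converges in $C^{1+\alpha}$, solves \eqref{eq:fixed}, and satisfies $\sup_z\|DV(z)\|_{\rm op}\le1/2$. Hence $\id+V$ is a diffeomorphism and the gradient of a convex function. The law that it pushes to $\gamma$ has $\gamma$-density
\[
\det(I+DV)\,\varphi(z+V)/\varphi(z)=\exp\{\dv_\gamma V+\mathcal N(V)\}.
\]
By \eqref{eq:fixed}, this is a constant multiple of $1+\xi$. The constant is one because $\xi$ is centered. Therefore $T_\xi=\id+V$.

\paragraph{Step 3: the gain of one derivative.}
Let $\dot T$ be the derivative of $T_\xi$ in a centered direction $\zeta$. It is a bounded gradient. Differentiate $\int F(T_\xi)(1+\xi)\,d\gamma=\int F\,d\gamma$ for fixed $F\in C^1_c$, and put $u=F\circ T_\xi$. This gives
\[
\langle\nabla u,A\dot T\rangle=-\int u\zeta\,d\gamma,\qquad A=(1+\xi)(I+DV)^{-1}.
\]
Every $u\in C_c^1$ arises in this way, so $\Pi A\dot T=\cR\zeta$ by \eqref{eq:weak}. For small $\xi$ we have $\|I-A\|_{\rm op}\le1/2$ everywhere. It follows that
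\begin{equation}\label{eq:deriv}
\dot T=\sum_{r\ge0}\{\Pi(I-A)\}^r\,\cR\zeta,\qquad \|\dot T\|\le2\|\cR\zeta\| .
\end{equation}
Integrating along a segment proves the bound on $\|T_\xi-T_{\xi'}\|$.

By Step 2, $I-A=\sum_{i\ge1}A_i[\xi,\ldots,\xi]$. The symmetric matrix-valued forms $A_i$ satisfy, for independent arguments,
\[
\sup_z\big\{\E\|A_i[\zeta_1,\ldots,\zeta_i](z)\|_F^2\big\}^{1/2}\le K_1^i\prod_t\tn{\zeta_t}.
\]
Compare the terms of degree $j-1$ in \eqref{eq:deriv} and polarize. Then $jV_j[\zeta_1,\ldots,\zeta_j]$ is the average, over the orderings of $\zeta_2,\ldots,\zeta_j$, of
\[
\sum_{r\ge0}\ \sum_{i_1+\cdots+i_r=j-1}\Pi A_{i_1}\cdots\Pi A_{i_r}\,\cR\zeta_1,
\]
where the forms $A_{i_t}$ take these arguments in order. There are at most $2^j$ summands, and the factors in each are independent.

If a matrix field $M$ is independent of $F$, then $\|MF\|_{\rm s}^2\le\sup_z\E\|M(z)\|_F^2\,\|F\|_{\rm s}^2$. Applying this repeatedly proves the lemma for $*={\rm s}$. For $*={\rm w}$, move the operators onto $v$ by taking adjoints, condition on them, and apply the same inequality to the adjoint product. Deterministic arguments give the last claim of the proposition. \qed

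\subsection{Proof of Theorem \ref{thm:upper}}

Here $h=n^{-1/(d+2\beta)}$, so $n^{-1/2}=h^{d/2+\beta}$. Put $\beta'=\beta-\alpha$. Constants may depend on $\alpha$, and we omit the group indices.

\paragraph{Step 1: single levels.}
All levels are supported in $[-2,2]^d$, where $1/\varphi$ is smooth and bounded. The vanishing moments of $H$ give
\[
\|\xi_0\|_{C^\alpha}\le C_1\delta,\qquad \|\xi_l\|_{C^\alpha}\le C_1\delta h_l^{\beta'}\quad(l\ge1),
\]
with $C_1$ independent of $\delta$. In particular, $\xi=\sum_l\xi_l$ in $C^\alpha$. Put $\omega_0=2C_1\delta$ and $\omega_l=C_1\delta h_l^{\beta'}$. Choose $\delta_0$ so that $K\sum_l\omega_l\le1/4$.

Let $M(x)=xH(x)$ and $M_t=t^{-d}M(\cdot/t)$. Then $\partial_tH_t=-\dv M_t$. For $l\ge1$, this gives $H^{(l)}=\dv M^{(l)}$ with $M^{(l)}=\int_{h_l}^{2h_l}M_t\,dt$. By \eqref{eq:weak},
\begin{equation}\label{eq:div}
\cR\xi_l=\Pi\{(M^{(l)}*\pi)/\varphi\},\qquad \cR\widehat\xi_l=\Pi\{(M^{(l)}*\widehat\pi)/\varphi\}.
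\end{equation}
The moments of $M$ vanish up to order $\lceil\beta\rceil-1$, so $\|\cR\xi_l\|\le Ch_l^{1+\beta}$.

For a group of size $\lfloor n/(2j)\rfloor$ and any function $u$, we have
\begin{equation}\label{eq:var}
\operatorname{var}\Big(\int u\,d\widehat\pi\Big)\le\frac{Cj}{n}\int_Qu^2\,dz .
\end{equation}
Apply this to translates of $H^{(l)}$ and its gradient, and interpolate. We obtain $\tn{\widehat\xi_l-\xi_l}\le C\sqrt{j/n}\,h_l^{-d/2-\alpha}$. Thus $\tn{\widehat\xi_0}\le\omega_0$ for all $j\le J$ and large $n$. Using also \eqref{eq:div}, and \eqref{eq:var} for translates of $M^{(l)}$, we have for $l\ge1$,
\begin{equation}\label{eq:levels}
\tn{\widehat\xi_l}\le C\sqrt j\,h^{\beta'}2^{l(d/2+\alpha)},\qquad
\|\cR\widehat\xi_l\|_{\rm s}\le C\sqrt j\,h^{1+\beta}2^{l(d/2-1)} .
\end{equation}
Finally, with $w_0=1$ and $w_l=h_l$ for $l\ge1$,
\begin{equation}\label{eq:w}
\|\cR(\widehat\xi_l-\xi_l)\|_{\rm w}\le C\sqrt{j/n}\,w_l .
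\end{equation}
For $l\ge1$, this follows from \eqref{eq:div}, \eqref{eq:var} and Young's inequality, since $\int|M^{(l)}|\le Ch_l$. For $l=0$, write $\Pi v=\nabla u$ with $u$ centered. The Gaussian Poincar\'e inequality gives $\|u\|\le\|v\|$, and we use \eqref{eq:weak} in place of \eqref{eq:div}.

Conditioning on $\widehat T$, and using $|W|\le1$ and $1+\xi\le2$, we find
\begin{equation}\label{eq:three}
\E|\widehat\theta-\theta(T^{\OT})|\le C\big\{\|\E\widehat T-T_\xi\|+n^{-1/2}\|\widehat T\|_{\rm s}+\|\widehat T-\E\widehat T\|_{\rm w}\big\}.
\end{equation}
We bound the three terms by Lemma \ref{lem}. In a $j$-tuple with at most $m_0$ nonzero levels, the factor $K^j$ and the zero levels together contribute at most $C4^{-j}$. This absorbs every fixed power of $j$, including the number of positions of the nonzero levels. We suppress these summable factors below. The total number of retained tuples is at most $(\log n)^C$.

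\paragraph{Step 2: bias.}
By independence of the groups, $T_\xi-\E\widehat T$ is the sum of the omitted terms $V_j[\xi_{l_1},\ldots,\xi_{l_j}]$. Those with $j>J$ contribute at most $C4^{-J}\le C/n$. Those with more than $m_0$ nonzero levels contribute at most $C(\sum_{l\ge1}\omega_l)^{m_0}\le Ch^{m_0\beta'}\le Cn^{-1/2}$.

Every other omitted tuple has $m\le m_0$ nonzero levels, with sum $u>\Lambda$. For $m=1$, the total is at most $C\sum_{l>\Lambda}h_l^{1+\beta}\le Ch^{2+2\beta}$. For $m\ge2$, apply $\cR$ to the largest level, which is at least $u/m$. The total is at most
\[
C\sum_{u>\Lambda}u^mh^{1+m\beta'}2^{-u(\beta'+1/m)}\le(\log n)^Ch^{e_m(\beta')} .
\]

\paragraph{Step 3: noise from the final average.}
Consider $n^{-1/2}\|\widehat T\|_{\rm s}$. The identity and the tuples with $m=0$ contribute $Cn^{-1/2}$. By \eqref{eq:levels}, those with $m=1$ contribute at most
\[
Cn^{-1/2}h^{1+\beta}\sum_{1\le l\le\Lambda}2^{l(d/2-1)} .
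\]
This is at most $Ch^{2+2\beta}$ if $d\ge3$, and at most $Cn^{-1/2}$ if $d=2$. For $m\ge2$, again apply $\cR$ to the largest level. A tuple with sum $u\le\Lambda$ contributes at most
\[
Ch^{d/2+\beta}\,h^{1+m\beta'}\,2^{u(d/2+\alpha-1/m)}\le Ch^{e_m(\beta')} .
\]

\paragraph{Step 4: noise from the estimated scores.}
For each retained tuple, use symmetry to arrange $l_1\ge\cdots\ge l_j$. Its deviation from its mean is
\[
\sum_{i=1}^jV_j\big[\xi_{l_1},\ldots,\xi_{l_{i-1}},\ \widehat\xi_{l_i}-\xi_{l_i},\ \widehat\xi_{l_{i+1}},\ldots,\widehat\xi_{l_j}\big].
\]
In the $i$th summand, apply $\cR$ to the $i$th argument and use \eqref{eq:w}. Let $m$ now count the nonzero levels among $l_i,\ldots,l_j$. If $m\le1$, the summand has $\|\cdot\|_{\rm w}$ norm at most $C\sqrt{j/n}\,K^jw_{l_i}\prod_{t\ne i}\omega_{l_t}$. Summed over $j$, $i$ and all tuples, these bounds give $Cn^{-1/2}$.

If $m\ge2$, put $y=\sum_{t>i}l_t$. Then $l_i\ge y/(m-1)$ and $y\le\Lambda(m-1)/m$. Since $d/2+\alpha\ge1/(m-1)$, the norm of the summand is at most
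\[
Cn^{-1/2}h^{1+(m-1)\beta'}2^{y(d/2+\alpha)-l_i}
\le Cn^{-1/2}h^{1+1/m+(m-1)\{\beta'-(d/2+\alpha)/m\}} .
\]
If $m\beta'\ge d/2+\alpha$, this is at most $Chn^{-1/2}$. Otherwise, it equals
\[
Ch^{1+1/m+m\beta'+(d/2+\alpha)/m}\le Ch^{e_m(\beta')} .
\]

\paragraph{Step 5: choice of $\alpha$.}
We have bounded \eqref{eq:three} by
\[
C\big(n^{-1/2}+h^{2+2\beta}\big)+(\log n)^C\,h^{\min_{m\ge2}e_m(\beta')} .
\]
If $\beta>1/2$, choose $\alpha<\min\{1,(\beta-1/2)/3\}$. The minimum is then $e_2(\beta')=3\beta'+3/2>2+2\beta$, which proves (a). For (b), note that $e_1(\beta)=2+2\beta$, and that $\min_{m\ge2}e_m(\cdot)$ is continuous on $(0,\infty)$. It suffices to take $\alpha$ small in terms of $\eta$. \qed

\subsection{Proof of Theorem \ref{thm:ot}}

Let $m\ge2$ minimize $e_m(\beta)$. Since $e_m(\beta)\le e_{m-1}(\beta)$, we have $(m-1)\beta\le1/m<1$. By Theorem \ref{thm:lower}, we may assume $\kappa_{\OT}<1/2$, which implies $m\beta<d/2$. Put
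\[
1/h=\lceil n^{(m+1)/\{m(d+2\beta)\}}\rceil,\qquad a=a_0h^\beta,\qquad N=h^{-d}\ge n .
\]
Divide $[0,1]^d$ into $N$ cubes of side $h$, with centers $x_b$. Let $\psi$ be smooth and radial, with integral zero, support in $\{|x|\le1/3\}$, and $\psi=1$ on $\{|x|\le1/10\}$. Write $\psi_b=\psi\{(\cdot-x_b)/h\}$. For independent $\lambda_b\sim\mathrm{Binomial}(m,1/2)$, put
\[
\xi_\lambda=a\sum_b\lambda_b\psi_b\,\varphi(x_b)/\varphi .
\]
For small $a_0$, this satisfies \ref{B2} and $|\xi_\lambda|\le1/4$.

\paragraph{Step 1: an explicit approximation of the scores.}
Let $\bar\psi(r)$ be the average of $\psi$ over the ball of radius $r$. Define $G$ to be the identity outside $[0,1]^d$, and in cube $b$ put
\[
G(z)=x_b+(z-x_b)\{1+a\lambda_b\bar\psi(|z-x_b|/h)\}^{1/d}.
\]
This is a smooth gradient with $DG=I+O(a)$. It maps each cube onto itself, and $\det DG=1+a\lambda_b\psi_b$ in cube $b$. Thus $G=T_{\xi^*}$, where $1+\xi^*=\det(DG)\,\varphi(G)/\varphi$.

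Since $|G-\id|\le Cah$, we have $|\xi^*-\xi_\lambda|\le Cah$. Both functions have zero $\gamma$-integral on each cube. The Poincar\'e inequality on the cubes and \eqref{eq:weak} give $\|\cR(\xi^*-\xi_\lambda)\|\le Cah^2$. Both functions have $C^{\beta/2}$ norm $O(h^{\beta/2})$, so Proposition \ref{pn:exp} yields
\[
\|T_{\xi_\lambda}-G\|\le Cah^2=o(a^mh).
\]
The last equality uses $(m-1)\beta<1$.

\paragraph{Step 2: separation.}
Let $\varphi_*$ be the minimum of $\varphi$ on $[0,1]^d$, and define
\[
\chi_b(z)=\frac{\varphi_*}{4\varphi(z)}\sgn\{(z-x_b)_1\}\,1\{|z-x_b|\le h/10\},\qquad q_\lambda=\sum_b(-1)^{\lambda_b}\chi_b .
\]
Under hypothesis $\sigma\in\{\pm1\}$, let $(W,\bZ)$ have density $1+\xi_\lambda+\sigma wq_\lambda$ with respect to the product of the uniform law on $\{\pm1\}$ and $\gamma$. As before, $Y$ is an independent uniform sign and $X=YW$. On the support of $\chi_b$, the map $G$ is a dilation about $x_b$. So the first coordinate of $\theta(T^{\OT})$ is
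\[
\sigma c_1h\cdot\frac1N\sum_b(-1)^{\lambda_b}(1+a\lambda_b)^{1/d}+o(a^mh)
\]
for a constant $c_1>0$. The mean of each summand is $(-1/2)^m$ times the $m$th forward difference of $x^{1/d}$ at $1$, with step $a$. Its absolute value is of exact order $a^m$, because no derivative of $x^{1/d}$ vanishes at $1$ when $d\ge2$. The standard deviation of the average is $O(h^{d/2})=o(a^m)$. With prior probability tending to one, the first coordinate therefore has absolute value at least $ca^mh$, and its sign determines $\sigma$.

\paragraph{Step 3: the two mixtures are close.}
The probabilities of the cubes do not depend on $\lambda$ or $\sigma$, and each is at most $1/N$. Condition on the cube, if any, that contains each observation. The cubes are then independent. Relative to the conditioned reference law, a cube with $t$ observations has density
\[
\E_{\lambda_b}\prod_{i=1}^t\big\{1+a\lambda_b\psi_b(z_i)\varphi(x_b)/\varphi(z_i)+\sigma(-1)^{\lambda_b}w_i\chi_b(z_i)\big\}\ \ge\ 2^{-t}.
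\]
Expand the product. Each term that is odd in $\sigma$ contains a factor $a^r\E\{(-1)^{\lambda_b}\lambda_b^r\}$ with $r\le t-1$. This factor vanishes for $r<m$. So the two densities agree if $t\le m$, and otherwise they differ by at most $C^ta^m$. Their chi-squared divergence is at most $C^ta^{2m}$.

A given cube contains $t$ observations with probability at most $(n/N)^t/t!$. Since $n\le N$, the Kullback--Leibler divergence between the mixtures is at most
\[
Na^{2m}\sum_{t>m}\frac{(Cn/N)^t}{t!}\le Ca^{2m}n^{m+1}h^{md}\le Ca_0^{2m}.
\]
For small $a_0$, their total variation distance is at most $1/2$. We conclude that $R_n(T^{\OT})\ge ca^mh\asymp n^{-e_m(\beta)/(d+2\beta)}$. \qed

\subsection{Proof of Corollary \ref{cor}}

For (a), split the sample into $\lceil16\log p\rceil$ groups of equal size, discarding any remainder. In each group, apply Algorithm \ref{algo} to every $W=X_iY_j$, and take entrywise medians over the groups. Put $t=C(\log p/n)^\kappa$. By Theorem \ref{thm:upper} and Markov's inequality, each group estimates a given entry within $t$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $p$ medians are within $t$ of their targets with probability at least $1-1/p$. Set to zero the medians of absolute value at most $t$. On this event the zero entries are recovered exactly, and each of the at most $s$ other entries has error at most $2t$.

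For (b), take the scalar variable $W$ from the proof of Theorem \ref{thm:lower}(a), and an independent uniform sign $B$. Put $X_i=BW$ for $i\le s_1$ and $Y_j=B$ for $j\le s_2$. Let all other coordinates be independent uniform signs. Then $\bPhi(T)$ has $s_1s_2$ fibers equal to $\theta(T)$, and its other fibers are zero. Averaging these fibers of $\widehat\bPhi$ estimates $\theta(T)$ with error at most $\|\widehat\bPhi-\bPhi(T)\|_F/\sqrt{s_1s_2}$. The probability bound for $\theta(T)$ completes the proof. \qed

\end{document}
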